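# THE LIMITING ERROR OF WEIGHT-QUANTIZED RMSPROP AND ADAM ON SEPARABLE LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A weight-quantized model stores an $m$-bit code per weight and a real scale, which may change during training. *Analysis of Quantized Models* bounds the limiting average regret of such training by an error that grows with the dimension $d$. We determine how far a better scaling rule can reduce this growth. We consider unprojected RMSProp and Adam with exact gradients, learning rate $\eta/\sqrt t$, fixed second-moment parameter $\beta$, fixed momentum below $\sqrt\beta$, and no stabilizing constant. Weights are rounded to the nearest level. The loss is fixed and separable, with curvature between two positive constants and minimizer in the unit ball. For fixed $m\ge2$, we show that (i) loss-aware scaling has worst-case error $\Omega(d^{1/3})$; (ii) the smallest worst-case error over all scaling rules is
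$$\exp\Big((1+o(1))\sqrt{3\ln(1/\beta)\ln d}\Big);$$
and (iii) a cyclic schedule that never looks at the weights or gradients attains it. We also find the leading term of the exponent for all $2\le m=o(\log d)$. The constant 3 comes from the density of the thinnest covering of the plane by translates of a triangle.

## 1 INTRODUCTION

Large networks are often deployed with a few bits per weight. To train them, one keeps full-precision weights and updates these with gradients evaluated at their quantized values (Courbariaux et al., 2015). The quantization grid is usually rescaled at every iteration. Loss-aware quantization chooses the scale by weighted least squares, taking the weights from the optimizer's second moments (Hou & Kwok, 2018). A related rule is now used for language models (Counathe et al., 2026).

*Analysis of Quantized Models* (Anonymous; AQM below) studies loss-aware quantization with the RMSProp update. Its three main theorems share the limiting error
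$$LD\sqrt{D^2+d\alpha^2\Delta_w^2/4}.\tag{1}$$
Here, $L$ is the smoothness constant and $\Delta_w$ the quantization resolution. The other two parameters are produced by the run: $\alpha$ is the largest scale used, and $D$ is the diameter of a set assumed to contain the unprojected iterates. Thus, (1) does not say how large the error is on a given problem, or whether another scale would do better.

In this paper, we answer these questions for separable losses. Earlier results leave them open for two reasons. First, the sharp bounds concern fixed grids. Li et al. (2017) obtained an error linear in the grid spacing. Eamaz (2027) obtained a quadratic error with a sharp constant for straight-through training of one layer, and Xu et al. (2026) proved tight floors on finite grids. Second, the analysis of Counathe et al. (2026) allows a fitted scale, but uses SGD and keeps the reconstruction error of the run in its bound. We know of no earlier matching bounds over all scaling rules for RMSProp or Adam.

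In the setting of Sections 2 and 3.1, we find the following.

1. For fixed $m\ge2$, loss-aware scaling started at zero can have error $\Omega(d^{1/3})$, even on $\frac12\|\mathbf w-\mathbf w^*\|^2$ with $\|\mathbf w^*\|\le1$ (Theorem 1).
2. For $2\le m=o(\log d)$, one loss of this form forces an error of $e^{(1-o(1))\Phi}$ on every scaling rule, with $\Phi$ given by (4). For fixed $m$, this exceeds every power of $\log d$ (Theorem 2).
3. A cyclic schedule has error $O(e^\Phi)$ on the whole class of separable losses considered. Hence, a dimension-free error is possible on this class exactly when $m=\Omega(\log d)$ (Theorem 3 and Corollary 1).
4. Plain gradient descent can achieve error $O(\log^2d)$ on the quadratics above. On the other hand, one non-separable convex loss makes RMSProp and Adam diverge under every quantizer when $m$ is below a small multiple of $\log d$ (Propositions 1 and 2).

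The proofs draw on three earlier ideas. Reddi et al. (2018) showed that a moving average discounts rare large gradients. In their examples the losses supply these gradients, whereas here the number format forces them. Our hard minimizer is a dyadic version of the harmonic vector that Zadeh & Constantinides (2026) use to bound the angular accuracy of scaled formats. Finally, Januszewski (2010) proved that the thinnest covering by translates of a triangle has density $3/2$, and Sriamorn & Xue (2015) extended the optimality of lattice coverings to a class containing quadrilaterals. We need a version that tolerates gaps, and prove it in Lemma 3.

**Notations.** Squares, square roots and quotients of vectors are element-wise, with $0/0=0$. The norm $\|\cdot\|$ is Euclidean, $x_+=\max\{x,0\}$, and $|V|$ is the length of $V\subset\mathbb R$.

## 2 PRELIMINARIES

### 2.1 Online Learning

We use the online setting of AQM with the same loss $f$ in every round. Let $\mathbf w^*$ minimize $f$, and let $\mathbf w_t$ and $\hat{\mathbf w}_t$ be the full-precision and quantized weights. Their *limiting errors* are
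$$\mathcal E=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\big(f(\mathbf w_t)-f(\mathbf w^*)\big),\qquad \hat{\mathcal E}=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\big(f(\hat{\mathbf w}_t)-f(\mathbf w^*)\big).$$
The first is the limiting average regret to which (1) refers.

### 2.2 Weight Quantization

Let $d,m\ge2$, $k=2^{m-1}-1$, $\Delta_w=1/k$ and $\mathcal S_w=\{0,\pm1/k,\dots,\pm1\}$. The representable weights form the set
$$\mathcal Q=\{\alpha\mathbf b:\ \alpha>0,\ \mathbf b\in\mathcal S_w^d\}.$$
A *run* starts at some $\mathbf w_1$. At iteration $t$, it picks any $\hat{\mathbf w}_t=\alpha_t\mathbf b_t\in\mathcal Q$, computes $\hat{\mathbf g}_t=\nabla f(\hat{\mathbf w}_t)$, and sets
$$\mathbf p_t=\gamma\mathbf p_{t-1}+(1-\gamma)\hat{\mathbf g}_t,\qquad \mathbf v_t=\beta\mathbf v_{t-1}+(1-\beta)\hat{\mathbf g}_t^2,\qquad \mathbf w_{t+1}=\mathbf w_t-\eta_t\frac{\mathbf p_t}{\sqrt{\mathbf v_t}}.\tag{2}$$
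Here, $\mathbf p_0=\mathbf v_0=\mathbf 0$, $\eta_t=\eta/\sqrt t$ with $\eta>0$, and $0\le\gamma<\sqrt\beta<1$. For $\gamma=0$, this is the update in Theorem 1 of AQM. For $\gamma>0$, it is Adam (Kingma & Ba, 2015) without bias correction or stabilizing constant.

A *scaling rule* chooses only $\alpha_t$. Each $w_{t,i}$ is then rounded to the nearest point of $\alpha_t\mathcal S_w$, with ties broken toward zero. Since zero is a level, rounding never reverses a sign, and
$$|\hat w_{t,i}|\le2|w_{t,i}|.\tag{3}$$
A rule may be random, depend on the whole history, and know $f$. The *loss-aware* rule chooses $\alpha_t$ to minimize $\sum_i\sqrt{v_{t-1,i}}\,(w_{t,i}-\hat w_{t,i})^2$. The resulting $\hat{\mathbf w}_t$ minimizes this sum over $\mathcal Q$, and so solves the quantization problem of AQM exactly.

## 3 PROPERTIES OF SCALING RULES

### 3.1 Assumptions

We consider losses such that (**B1**) $f(\mathbf w)=\sum_if_i(w_i)$; (**B2**) each $f_i$ is twice differentiable with $1\le f_i''\le\kappa$; and (**B3**) $\|\mathbf w^*\|\le1$. The parameters $\beta,\gamma,\kappa$ are fixed as $d$ grows. We do not assume that the iterates or scales are bounded. Both lower bounds in this section use only $f(\mathbf w)=\frac12\|\mathbf w-\mathbf w^*\|^2$.

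Let $\lambda=\ln(1/\beta)$ and $\ell=2\ln(1/\Delta_w)$. The optimal exponent will be
$$\Phi=\begin{cases}\sqrt{3\lambda\ln d}-\ell&\text{if }3\ell^2\le\lambda\ln d,\\[2pt] 2\sqrt{\ell^2+\lambda\ln d}-2\ell&\text{otherwise.}\end{cases}\tag{4}$$

### 3.2 Weight Quantization with Loss-Aware Scaling

**Theorem 1.** *Fix $m\ge2$. There is $c=c(m,\beta)>0$ such that, for all large $d$, some $\mathbf w^*$ with $\|\mathbf w^*\|\le1$ has the following property. On $f(\mathbf w)=\frac12\|\mathbf w-\mathbf w^*\|^2$, the loss-aware rule with $\mathbf w_1=\mathbf 0$ and any $\eta>0$ gives*
$$\mathcal E\ge c\,d^{1/3}.$$

In this example, two large coordinates cannot be represented together, and so hold the scale high. The other coordinates are rounded to zero. They grow until their share of the loss-aware objective is constant, which requires each to reach order $d^{-1/3}$. This is consistent with (1), but shows that $D^2$ itself can grow polynomially with $d$.

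### 3.3 Weight Quantization with Arbitrary Scaling

Let $J=\lfloor\log_4d\rfloor$, and take disjoint blocks of coordinates $B_0,\dots,B_{J-1}$, where $B_j$ has $4^j$ elements. Let $\mathbf a$ have the value $q_j=2^{-j}/\sqrt J$ on $B_j$, and zero elsewhere. Then $\|\mathbf a\|=1$.

**Theorem 2.** *Let $f(\mathbf w)=\frac12\|\mathbf w-\mathbf a\|^2$ and $m\ge2$. As $m/\ln d\to0$, we have $\Phi\to\infty$, and the following hold.*

1. *Every run with $\mathcal E<\infty$ has $\hat{\mathcal E}\ge e^{(1-o(1))\Phi}$.*
2. *Every run of a scaling rule has $\mathcal E\ge e^{(1-o(1))\Phi}$.*

*The $o(1)$ is uniform over runs, including the choices of $\eta$ and $\mathbf w_1$.*

Both statements hold for each sample path, and the first also covers stochastic rounding. Note that $\mathbf 0\in\mathcal Q$ has loss $1/2$. The error therefore comes from the training dynamics, and no bound on approximation accuracy alone can give it.

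The mechanism is as follows. With few bits, one scale serves only a small fraction of the blocks. Most other weights receive a gradient that pushes them outward, and normalization turns it into a full-size step. They can be held back only by a large second moment, left by an earlier overshoot.

An overshoot by a factor $e^{x/2}$ has this effect for about $x/\lambda$ iterations. In the plane of time and log-magnitude, one iteration therefore protects a right triangle, or a trapezoid when there are many levels. These shapes must cover almost all of a strip of height $\ln d$. The covering density then determines how large the overshoots must be.

### 3.4 Weight Quantization with Cyclic Scaling

The thinnest covering gives a schedule. Define
$$n=\Big\lceil\tfrac1\lambda\min\big\{\tfrac\Phi2,\tfrac{\Phi+\ell}3\big\}\Big\rceil+1,\qquad H=\tfrac{\Phi+\ell}\lambda+4,\qquad \nu=2H-3n,\qquad Z=n\nu-(H-2n).$$
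The *cyclic rule* is
$$\alpha_t=\frac M{\sqrt d}\,\beta^{-z_t/2},\qquad z_t=t\nu\bmod Z\in[0,Z),\tag{5}$$
where $M/\kappa$ is a constant depending on $\beta,\gamma$, given in Appendix B.3. In words, the scale is multiplied by a fixed factor at each iteration, and wraps around at the top of its range.

**Theorem 3.** *There is $C=C(\beta,\gamma)$ such that, for all $d,m\ge2$, all losses satisfying **B1**–**B3**, and all $\eta>0$ and $\mathbf w_1$, the cyclic rule gives*
$$\max\{\mathcal E,\hat{\mathcal E}\}\le C\kappa^3e^{\Phi}.$$

For fixed $m$, this is $d^{o(1)}$. By Theorem 1, the worst-case error of loss-aware scaling exceeds it by a factor of at least $d^{1/3-o(1)}$.

Let $\mathcal E^*(d,m)$ be the infimum, over scaling rules, of the worst-case $\mathcal E$ under **B1**–**B3**. Theorems 2 and 3, together with the bound $\Phi\le\lambda\ln d/\ell$ from (7) below, give the following.

**Corollary 1.** *If $2\le m=o(\log d)$, then $\ln\mathcal E^*(d,m)=(1+o(1))\Phi$. In particular,*
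$$\ln\mathcal E^*(d,m)\sim\begin{cases}\sqrt{3\ln(1/\beta)\ln d}&\text{if }m\ll\sqrt{\log d},\\[4pt] \dfrac{\ln(1/\beta)\ln d}{2\ln(1/\Delta_w)}&\text{if }\sqrt{\log d}\ll m\ll\log d.\end{cases}$$
*Moreover, $\mathcal E^*(d,m)$ stays bounded as $d\to\infty$ if and only if $m=\Omega(\log d)$.*

## 4 EXAMPLES

### 4.1 Removing the Moving Average

On the quadratics used above, the growth beyond powers of $\log d$ is caused by the normalization in (2).

**Proposition 1.** *Replace (2) by $\mathbf w_{t+1}=\mathbf w_t-\eta_t\hat{\mathbf g}_t$. Let $P=\lceil\log_2d\rceil+1$ and $\alpha_t=2P\,2^{t\bmod P}/\sqrt d$. For every $m\ge2$ and $f(\mathbf w)=\frac12\|\mathbf w-\mathbf w^*\|^2$ with $\|\mathbf w^*\|\le1$, this scaling rule gives $\mathcal E=O(\log^2d)$.*

### 4.2 General Convex Losses

Theorem 3 cannot be extended to all losses allowed by AQM. Consider
$$f(\mathbf w)=\sqrt{1+\|\mathbf w\|^2}-\tfrac12\mathbf a^\top\mathbf w.$$
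This loss is convex, infinitely differentiable, 1-smooth and $\frac32$-Lipschitz. Its minimizer is $\mathbf a/\sqrt3$.

**Proposition 2.** *There is $c=c(\beta,\gamma)>0$ such that, if $2\le m\le c\ln d$, every run of (2) on this loss has $\|\mathbf w_t\|=\Omega(\sqrt t)$ and $\mathcal E=\infty$.*

Here, no quantizer with values in $\mathcal Q$ makes the diameter $D$ in (1) finite.

## 5 CONCLUSION

For unprojected RMSProp and Adam with exact gradients, on losses satisfying **B1**–**B3**, we found the best dimension dependence that a scaling rule can achieve with $2\le m=o(\log d)$ bits. A cyclic rule attains it, while loss-aware scaling at a fixed bit-width is polynomially worse.

The bounds match in the leading term of the exponent, and not up to constant factors. They are asymptotic at fixed $\beta$, and the lower bound is informative only when $\ln(1/\beta)\ln d$ is large. Projection, weight decay, noisy or quantized gradients, and a stabilizing constant in the denominator are not covered.

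## REFERENCES

Anonymous. Analysis of quantized models. Manuscript under double-blind review.

V. Counathe, B. Athiwaratkun, C. De Sa, and T. Zhang. QUASAR: Lowering the loss floor of quantization-aware training with loss-aware reconstruction. Preprint arXiv:2608.13966, 2026.

M. Courbariaux, Y. Bengio, and J. P. David. BinaryConnect: Training deep neural networks with binary weights during propagations. In *Advances in Neural Information Processing Systems*, 2015.

A. Eamaz. What does straight-through SGD converge to? Rounded activations and quantized weights. Preprint arXiv:2612.41547, 2027.

L. Hou and J. T. Kwok. Loss-aware weight quantization of deep networks. In *International Conference on Learning Representations*, 2018.

J. Januszewski. Covering the plane with translates of a triangle. *Discrete & Computational Geometry*, 43, 2010.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. In *International Conference on Learning Representations*, 2015.

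H. Li, S. De, Z. Xu, C. Studer, H. Samet, and T. Goldstein. Training quantized nets: A deeper understanding. In *Advances in Neural Information Processing Systems*, 2017.

S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. In *International Conference on Learning Representations*, 2018.

K. Sriamorn and F. Xue. On the covering densities of quarter-convex disks. *Discrete & Computational Geometry*, 54, 2015.

S.-A. Xu, H. Li, J. Ma, and Y. Cui. Beyond shadow weights: Quantization-aware training as quantized-endpoint descent. Preprint arXiv:2609.21834, 2026.

B. Zadeh and G. A. Constantinides. Direction-preserving number representations. Preprint arXiv:2605.07662, 2026.

## A LEMMAS

Throughout, let
$$\mathbf u_t=\hat{\mathbf g}_t/\sqrt{\mathbf v_t},\qquad U=(1-\beta)^{-1/2},\qquad \omega_-=1-\gamma,\qquad \omega_+=(1-\gamma/\sqrt\beta)^{-1}.$$
We drop the index $i$ when a coordinate is fixed.

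**Lemma 1.** *Fix a coordinate of a run.*

*(a) We have $|u_t|\le U$ and $|w_{t+1}-w_t|\le\omega_+U\eta_t$.*

*(b) There are $x_t$ and $\omega_t\in[\omega_-,\omega_+]$ with $x_{t+1}=x_t-\eta_t\omega_tu_t$ and $x_t-w_t\to0$.*

*(c) If $\sum_{t\le T}w_t^2=O(T)$, then $\sum_{t\le T}\omega_tu_t=o(T)$.*

**Lemma 2.** *Let $x_{t+1}=x_t-\eta_t\xi_t$, with $\xi_t$ bounded. Suppose there are $W\in\mathbb R$, an integer $P\ge1$ and $c>0$ such that $\sum_{s=t}^{t+P-1}\xi_s\ge c$ for all large $t$ with $x_t\ge W$. Then $\limsup x_t\le W$.*

For $0<h\le H$, define
$$A(h,H)=\max_{0\le\theta\le h/2}\theta(2H-3\theta).$$
The maximum is attained at $\theta=\min\{h/2,H/3\}$. The function $A$ is nondecreasing in each argument and homogeneous of degree two.

**Lemma 3.** *Let $0<h\le H$, $Y>0$, $0<\delta\le\frac12$ and $\zeta_1,\zeta_2,\ldots\in\mathbb R$. For each integer $s\ge1$, let the interval*
$$I_s(t)=[\zeta_s,\ \zeta_s+H-(t-s)]$$
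*be present at real times $t\in[s,s+h)$. Let $G(t)$ be the length of the uncovered part of $[0,Y]$, and $\bar G=\limsup_T\frac1T\int_1^{T+1}G(t)\,dt$. Then*
$$Y\le A(h,H+\delta h)+h+\bar G/\delta.$$

We also record how $A$ relates to $\Phi$. The value $A(x,x+\ell)$ is $(x+\ell)^2/3$ if $x\ge2\ell$, and $x\ell+x^2/4$ otherwise. Hence,
$$A(\Phi,\Phi+\ell)=\lambda\ln d,\qquad A(c\Phi,c\Phi+\ell)\le c\lambda\ln d\quad(0<c\le1).\tag{6}$$
For the inequality, replace $\theta$ by $c\theta$ in the definition and use $2\Phi-3\theta\ge0$. The definition also gives
$$\Phi\ell+\Phi^2/4\le\lambda\ln d\le\Phi(\Phi+\ell).\tag{7}$$
Thus, $m/\ln d\to0$ implies $\Phi\to\infty$ and $\Phi+\ell=o(\ln d)$.

### A.1 Proof for Lemma 1

*Proof.* (a) Let $\chi=\gamma/\sqrt\beta$. Since $v_t\ge(1-\beta)\hat g_t^2$, we have $|u_t|\le U$. Since $v_t\ge\beta^{t-s}v_s$ for $s\le t$,
$$\gamma^{t-s}|\hat g_s|/\sqrt{v_t}\le\chi^{t-s}|u_s|.\tag{8}$$
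Summing over $s$ bounds the step.

(b) As is standard for momentum methods, collect all contributions of one gradient. Define $\omega_s$ by
$$\eta_s\omega_su_s=(1-\gamma)\sum_{t\ge s}\eta_t\gamma^{t-s}\hat g_s/\sqrt{v_t},$$
with $\omega_s=1$ if $\hat g_s=0$. All terms have the same sign. The first gives $\omega_s\ge\omega_-$, and (8) gives $\omega_s\le\omega_+$. With $x_1=w_1$, the difference $x_{T+1}-w_{T+1}$ consists of the terms with $s\le T<t$. By (8), its absolute value is at most $\eta_TU/(1-\chi)^2$.

(c) Among the last $\lceil T^{1/3}\rceil$ iterates up to $T$, one has $w_t^2=O(T^{2/3})$. The steps are bounded, so $w_T$ and $x_T$ are $O(T^{1/3})$. Summation by parts gives
$$\eta\Big|\sum_{t\le T}\omega_tu_t\Big|=\Big|\sum_{t\le T}\sqrt t\,(x_t-x_{t+1})\Big|\le2\sqrt T\max_{t\le T+1}|x_t|=o(T).\qquad\square$$

### A.2 Proof for Lemma 2

*Proof.* Since $\eta_{t+P}/\eta_t\to1$, we have $x_{t+P}\le x_t-c\eta_t/2$ for all large $t$ with $x_t\ge W$. As $\sum_j\eta_{jP}=\infty$, the sequence $x_{jP}$ is below $W$ infinitely often. For large $j$, it can increase only from below $W$, and only by $o(1)$. Hence, $\limsup_jx_{jP}\le W$. The intermediate iterates differ from these by $o(1)$. $\square$

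### A.3 Proof for Lemma 3

*Proof.* Moving each $\zeta_s$ to the nearest point of $[0,Y]$ does not increase $G$, so assume $\zeta_s\in[0,Y]$. Keep the first $T$ intervals, and lengthen each by $\delta h$ on the right. Put $H'=H+\delta h$ and $\theta=\min\{h/2,H'/3\}$. Let $V(t)$ be the union of the lengthened intervals, and $N(t)$ its number of components. We first show that
$$\int\big(|V(t)|-\theta N(t)\big)\,dt\le T\,A(h,H').\tag{9}$$

Call an interval *maximal* if no other present interval contains it. All right endpoints move at the same speed, so inclusions do not change while both intervals are present. An interval containing another is younger, and outlives it. Thus, each interval is maximal from its birth until it expires or a newborn interval contains it, and never again.

Sort the maximal intervals by left endpoint, which also sorts their right endpoints. A *link* is a consecutive pair that intersects, and its overlap $o$ is the length of the intersection. The number $N$ equals the number of maximal intervals minus the number of links. Hence,
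$$|V|-\theta N=\sum_{I\text{ maximal}}(|I|-\theta)+\sum_{\text{links}}(\theta-o).\tag{10}$$
Over its lifetime, one interval contributes to the integral of the first sum at most
$$\int_0^h(H'-\theta-\tau)_+\,d\tau=2\theta H'-4\theta^2.$$
This equality holds in both cases $\theta=h/2$ and $\theta=H'/3$.

For the second sum, let $\varphi(o)=\int_0^o(\theta-x)_+dx\le\theta^2/2$ and $\Psi=\sum_{\text{links}}\varphi(o)$. There are three kinds of change.

- Between births and expirations, $\Psi$ decreases at rate $\sum_{\text{links}}(\theta-o)_+$. A link breaks only at $o=0$, where $\varphi$ vanishes.
- A newborn interval replaces a consecutive, possibly empty, group of maximal intervals. It creates at most two links, so $\Psi$ increases by at most $\theta^2$.
- When a maximal interval $I$ expires, its neighbors $I_-$ and $I_+$ may become a link. Since $I_-\cap I_+\subset I_-\cap I$, and the link $(I_-,I)$ disappears, $\Psi$ does not increase.

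As $\Psi$ starts at zero and is nonnegative, the second sum in (10) has integral at most $T\theta^2$. Adding the two bounds gives $T\theta(2H'-3\theta)$, which proves (9).

Now let $t\in[1,T+1)$. In each component of $V(t)$ except the last, the rightmost segment of length $\delta h$ lies in $[0,Y]$, and its interior is not covered by the original intervals. So $N(t)\le1+G(t)/(\delta h)$, and
$$|V(t)|-\theta N(t)\ge Y-G(t)-\frac h2-\frac{G(t)}{2\delta}\ge Y-h-\frac{G(t)}\delta.$$
Times after $T+1$ contribute to (9) an amount bounded independently of $T$. Dividing by $T$ and letting $T\to\infty$ completes the proof. $\square$

## B PROOFS

### B.1 Proof for Theorem 1

*Proof.* Take
$$\mathbf w^*=\Big(\frac12,\ \frac12+\frac1{4k},\ \frac1d,\dots,\frac1d\Big),$$
which has norm at most 1 for $d\ge6$. We begin with two facts about a single coordinate.

By (3) and Lemma 1(a), for $s\le t$,
$$|\hat g_s|\le2|w_t|+w^*+2\omega_+U\eta_s(t-s).$$
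Moreover, $\sum_{s\le t}\beta^{t-s}(t-s)^2\eta_s^2\to0$. The triangle inequality for the weighted Euclidean norm therefore gives, as $t\to\infty$,
$$\max\{\sqrt{v_{t-1}},\sqrt{v_t}\}\le2|w_t|+w^*+o(1).\tag{11}$$

The second fact is that, for any $\vartheta>0$,
$$\text{if }\ w_t\le\vartheta\ \text{ implies }\ \hat w_t\le w^*/2\ \text{ for all large }t,\quad\text{then}\quad\liminf w_t\ge\vartheta.\tag{12}$$
Indeed, for large $t$, $x_t\le-1$ implies $w_t<0$, so that $\hat g_t<0$ and $x_{t+1}>x_t$. Thus, $w_t$ is bounded below. By (11), $v_t$ is bounded over the times with $w_t\le\vartheta$. At all large such times, $u_t$ is at most a negative constant. Apply Lemma 2 to $-x_t$, with $P=1$ and any $W>-\vartheta$, to obtain (12).

By (3) and (12) with $\vartheta=1/8$, we have $w_{t,1},w_{t,2}\ge1/10$ for large $t$. The ratio $w_2^*/w_1^*=(2k+1)/(2k)$ is not a ratio of integers in $[-k,k]$. Hence, $(w_1^*,w_2^*)$ has positive distance, depending only on $k$, from the finitely many lines that contain the representable pairs. Writing $h_i=\sqrt{v_{t-1,i}}$ and using $v_{t-1,i}\ge(1-\beta)\hat g_{t-1,i}^2$, we get for large $t$
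$$\Gamma_t:=\max_{i\in\{1,2\}}h_iw_{t,i}^2\ge\Gamma,$$
where $\Gamma>0$ depends only on $m$ and $\beta$.

By symmetry, coordinates $3,\dots,d$ share one value $s_t$. Choose $c_0>0$ with $3c_0^3<\Gamma/2$, and put $\vartheta=c_0d^{-1/3}$. Let $d$ be large enough that $1/d<\vartheta/2$ and $80k\vartheta\le1/2$.

Suppose that $t$ is large, $s_t\le\vartheta$, and $s_t$ is rounded to a positive value. Then $s_t>0$, and $\alpha_t\le2k\vartheta$ by (3). The loss-aware rule maximizes over $\mathcal Q$ the gain
$$\sum_ih_i\big(w_{t,i}^2-(w_{t,i}-\hat w_{t,i})^2\big).$$
Each of the first two coordinates contributes at most $2h_iw_{t,i}\alpha_t\le20\Gamma_t\alpha_t$. By (11), $h_3\le3\vartheta$, so the others contribute at most $3d\vartheta^3$ in total. The gain is thus at most
$$80k\vartheta\,\Gamma_t+3c_0^3<\Gamma_t.$$
However, keeping the better of the first two coordinates exactly and setting all others to zero gives a point of $\mathcal Q$ with gain $\Gamma_t$. This is a contradiction.

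Therefore, (12) gives $\liminf s_t\ge\vartheta$, and $\mathcal E\ge\frac12(d-2)(\vartheta/2)^2\ge c_0^2d^{1/3}/16$. $\square$

### B.2 Proof for Theorem 2

*Proof.* Both claims need proof only when $\mathcal E<\infty$. Let
$$S=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\|\hat{\mathbf w}_t\|^2.$$
Then $S\le4\hat{\mathcal E}+2$. For a scaling rule, (3) also gives $S\le16\mathcal E+8$. Since $\Phi\to\infty$ by (7), it suffices to fix $\delta\in(0,1/4)$ and rule out $S\le e^{(1-4\delta)\Phi}$ when $m/\ln d$ is small. Assume this inequality, and put
$$K=e^{(1-3\delta)\Phi},\qquad \mu=(1-\delta)\lambda.$$
Below, $o(1)$ refers to $m/\ln d\to0$ with $\beta,\gamma,\delta$ fixed, and does not depend on the run.

Give each coordinate $i$ in the support of $\mathbf a$ the probability $\pi_i=a_i^2$. Each block has mass $1/J$. The *density* of a set $X$ of pairs $(t,i)$ is
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\pi\{i:(t,i)\in X\}.$$
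Let $r_{t,i}=\hat w_{t,i}/a_i$, so that $\sum_i\pi_ir_{t,i}^2\le\|\hat{\mathbf w}_t\|^2$. We use three terms.

- The pair $(s,i)$ is *large* if $r_{s,i}^2>K$.
- The pair $(s,i)$ *protects* $(t,i)$ if $s\le t$ and $4r_{s,i}^2>e^{\mu(t-s)}$.
- A pair is *exposed* if no pair protects it.

*Step 1: positive gradients are rare.* If $u_{t,i}>0$, then $r_{t,i}>1$. Large pairs have density at most $S/K=o(1)$. Every nonzero quantized weight satisfies
$$\alpha_t/k\le|\hat w_{t,i}|\le\alpha_t.\tag{13}$$
So, if $i\in B_j$ and $1<r_{t,i}^2\le K$, then $1<\alpha_t^2/q_j^2\le k^2K$. For each $t$, this holds for at most $1+\log_4(k^2K)=o(J)$ blocks. Hence, the pairs with $u_{t,i}>0$ have density $o(1)$.

*Step 2: exposed pairs are rare.* If $(t,i)$ is exposed, then $\hat g_{t,i}\le-a_i/2$. Also, $|r_{s,i}-1|\le\frac32e^{\mu(t-s)/2}$ for every $s\le t$. Thus,
$$v_{t,i}\le\frac{9a_i^2}{4(1-\beta^\delta)},\qquad u_{t,i}\le-\tfrac13\sqrt{1-\beta^\delta}.$$
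As $\mathcal E<\infty$, Lemma 1(c) applies to every coordinate, and the time average of $\sum_i\pi_i\omega_{t,i}u_{t,i}$ tends to zero. The density of exposed pairs is therefore at most $3\omega_+U/(\omega_-\sqrt{1-\beta^\delta})$ times the density in Step 1. This is $o(1)$.

*Step 3: large pairs protect little.* A pair with $r_{s,i}^2=x>K$ protects at most $1+\mu^{-1}\ln(4x)$ pairs. This quantity divided by $x$ decreases for $x\ge1$. Hence, the pairs protected by large pairs have density at most
$$\frac SK\Big(1+\frac{\ln(4K)}\mu\Big)=O(\Phi e^{-\delta\Phi})=o(1).$$

*Step 4: the remaining pairs give a covering.* Define
$$\sigma=\frac{\ln4}\mu,\qquad y_j=(J-1-j)\sigma=\frac1\mu\ln\frac{q_j^2}{q_{J-1}^2},\qquad \zeta_s=\frac1\mu\ln\frac{\alpha_s^2}{k^2Kq_{J-1}^2},\qquad h_0=\frac{\ln(4K)}\mu.$$
Suppose that $i\in B_j$, and that $(t,i)$ is protected by a pair $(s,i)$ that is not large. By (13),
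$$e^{\mu(t-s)}<4K,\qquad \alpha_s^2/q_j^2\le k^2K,\qquad e^{\mu(t-s)}<4\alpha_s^2/q_j^2.$$
Taking logarithms gives
$$0\le t-s<h_0,\qquad \zeta_s\le y_j\le\zeta_s+h_0+\ell/\mu-(t-s).$$
Use the intervals of Lemma 3 with $h=h_0+1$, $H=h+\ell/\mu+\sigma$ and $Y=J\sigma$. Then $I_s$ covers $[y_j,y_j+\sigma]$ throughout $[t,t+1)$.

Consequently, if this segment is not covered throughout $[t,t+1)$, every $(t,i)$ with $i\in B_j$ is exposed or protected by a large pair. Steps 2 and 3 give $\bar G=o(Y)$. Moreover, $h=o(Y)$ and $\mu Y=(1-o(1))\ln d$. Multiplying the inequality of Lemma 3 by $\mu^2$ gives
$$(1-o(1))(1-\delta)\lambda\ln d\le A(\mu h,\ \mu H+\delta\mu h).$$
Now $\mu h=(1-3\delta)\Phi+O(1)$ and $(1+\delta)(1-3\delta)<1-2\delta$. For large $\Phi$, the right side is therefore at most
$$A\big((1-2\delta)\Phi,\ (1-2\delta)\Phi+\ell\big)\le(1-2\delta)\lambda\ln d,$$
by (6). This is a contradiction. $\square$

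### B.3 Proof for Theorem 3

*Proof.* Put
$$\rho=\frac{4\beta}{3+\beta}<1,\qquad M=\frac{16\kappa U\omega_+}{\omega_-(1-\sqrt\rho)}\ge16,\qquad h=\frac\Phi\lambda+4.$$
Then $H=h+\ell/\lambda$. Let $\theta=\lambda^{-1}\min\{\Phi/2,(\Phi+\ell)/3\}$. We have $n\ge2$ and $\theta+1\le n<\theta+2$, so $2n\le h\le H$.

Let $\nu_0=2(\Phi+\ell)/\lambda-3\theta$. By (6), $\theta\nu_0=(\ln d)/\lambda$. Since $\nu>\nu_0+2$,
$$Z-H=(n-1)\nu-n>\theta\nu_0+n-2\ge(\ln d)/\lambda.\tag{14}$$

*Step 1: the schedule covers every level.* We claim that, for every $y\in[0,(\ln d)/\lambda]$ and $t\ge2n$, there is an integer $0\le\tau<2n$ with
$$y+\tau\le z_{t-\tau}\le y+H.\tag{15}$$
For $j=0,\dots,n-1$, put $c_j=(t-j)\nu$. The intervals $[c_j-n-\nu,\ c_j-n]$ are adjacent, with total length $n\nu\ge Z$. So one of them contains a number $y'\equiv y\pmod Z$. There are two cases.

- If $y'\ge c_j-H$, then $y'+n\le c_j\le y'+H$. Take $\tau=j$, for which $z_{t-\tau}\equiv c_j$.
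- Otherwise, $c'=c_j-(H-2n)$ satisfies $y'+2n\le c'\le y'+H$. Take $\tau=j+n$. Since $n\nu\equiv H-2n$, we have $z_{t-\tau}\equiv c'$.

In both cases, $z_{t-\tau}$ is congruent to a point of $[y+\tau,y+H]$. By (14), this interval lies in $[0,Z)$, which proves (15).

*Step 2: a large weight has a large second moment.* Fix a coordinate, and put
$$b=\max\{|w^*|,d^{-1/2}\},\qquad W=Mb\,\beta^{-h/2}.$$
Suppose that $w_s\ge W$ for all $s\in(t-2n,t]$. Apply (15) with $y=\ln(db^2)/\lambda$, and let $s=t-\tau$. By (5),
$$Mb\,\beta^{-\tau/2}\le\alpha_s\le Mb\,\beta^{-H/2}=kW.$$
The grid spacing $\alpha_s/k$ is at most $w_s$, and $\tau\le h$. So
$$\hat w_s\ge\tfrac12\min\{w_s,\alpha_s\}\ge\tfrac12Mb\,\beta^{-\tau/2}.$$
By **B2**, $\hat g_s\ge\hat w_s-b\ge\frac14Mb\,\beta^{-\tau/2}$. Using $v_t\ge(1-\beta)\beta^\tau\hat g_s^2$ and $\hat w_t\ge0$, we obtain
$$\sqrt{v_t}\ge\frac{Mb}{4U},\qquad \hat g_t\ge-\kappa b.\tag{16}$$
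In particular, $u_t\ge-\varepsilon$, where $\varepsilon=4\kappa U/M\le1/4$.

*Step 3: a large weight moves inward.* Consider a window of iterations on which (16) holds. Call $t$ *good* if $u_t\ge1/2$. At any other iteration, $\hat g_t^2\le v_t/4$, and hence $v_t\le\rho v_{t-1}$.

In a stretch of consecutive iterations that are not good, ending at $e$, we have $v_t\ge\rho^{-(e-t)}v_e$. By (16), $u_t\ge-\varepsilon\rho^{(e-t)/2}$. The whole stretch thus contributes to $\sum\omega_tu_t$ at least
$$-\frac{\omega_+\varepsilon}{1-\sqrt\rho}=-\frac{\omega_-}4.$$
The scales in (5) are bounded, so $v_t$ is bounded above. Together with (16), this shows that every such stretch is shorter than some integer $P_0$ independent of the window.

A window of length $2P_0$ therefore has $j\ge2$ good iterations and at most $j+1$ stretches. On this window,
$$\sum\omega_tu_t\ge\frac{j\omega_-}2-\frac{(j+1)\omega_-}4\ge\frac{\omega_-}4.$$
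By Lemma 1, if $t$ is large and $x_t\ge2W$, then $w_s\ge W$ for all $s\in(t-2n,t+2P_0)$. Lemma 2 now gives $\limsup w_t\le2W$. The same argument with signs reversed gives $\liminf w_t\ge-2W$.

Finally, the numbers $b^2$ sum to at most 2 over the coordinates, so
$$\limsup\|\mathbf w_t\|^2\le8M^2\beta^{-4}e^\Phi.$$
The theorem follows from (3) and $f(\mathbf w)-f(\mathbf w^*)\le\kappa(\|\mathbf w\|^2+1)$. $\square$

### B.4 Proof for Proposition 1

*Proof.* The scales are bounded, and hence so are the gradients. Fix a coordinate, and put $b=\max\{|w^*|,d^{-1/2}\}$. Any $P$ consecutive iterations contain a scale in $[2Pb,4Pb]$. If the weight is at least $4Pb$ throughout them, the gradient at that scale is at least $(2P-1)b$, and every other gradient is at least $-b$. Their sum is at least $Pb$. Lemma 2 with $W=8Pb$, applied to both signs, gives $\limsup|w_t|\le8Pb$. Hence, $\limsup\|\mathbf w_t\|^2\le128P^2$. $\square$

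### B.5 Proof for Proposition 2

*Proof.* Let $N_t=\sqrt{1+\|\hat{\mathbf w}_t\|^2}$. On the support of $\mathbf a$, put $\pi_i=a_i^2$ and $r_{t,i}=\hat w_{t,i}/(a_iN_t)$. Then
$$\hat g_{t,i}=a_i\big(r_{t,i}-\tfrac12\big),\qquad \sum_i\pi_ir_{t,i}^2\le1.$$
The coordinates with $r_{t,i}^2>J$ have mass at most $1/J$. If $i\in B_j$ and $\frac14<r_{t,i}\le\sqrt J$, then (13) gives $\frac14<\alpha_t/(q_jN_t)\le k\sqrt J$. Counting these blocks,
$$\pi\{i:r_{t,i}>\tfrac14\}\le\varepsilon:=\frac{2+\log_2(4k\sqrt J)}J.$$
For small enough $c$, the condition $2\le m\le c\ln d$ ensures $\varepsilon\le\omega_-/(48\omega_+U)<1/4$.

Since every gradient has norm at most $3/2$, we have $\sum_iv_{t,i}\le9/4$. By Markov's inequality, $v_{t,i}\le9a_i^2$ on a set of mass at least $3/4$. Thus, $u_{t,i}\le-1/12$ on a set of mass at least $1/2$, while $u_{t,i}>0$ on a set of mass at most $\varepsilon$. For every $t$,
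$$\sum_i\pi_i\omega_{t,i}u_{t,i}\le\omega_+U\varepsilon-\frac{\omega_-}{24}\le-\frac{\omega_-}{48}.$$
By Lemma 1(b), $\|\mathbf w_t\|\ge\sum_i\pi_iw_{t,i}=\Omega(\sqrt t)$. Since $f(\mathbf w)\ge\|\mathbf w\|/2$, we conclude that $\mathcal E=\infty$. $\square$
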